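# The Price of Confidence in Discrete Distribution Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that reaches total variation error $\varepsilon$ with probability $1-\delta$ can be made arbitrarily confident at the cost of roughly doubling its error. Lechner and Ben-David (2026) used this fact to obtain a scale sensitive dimension, with any slack factor above 4, for countable classes of distributions over countable domains. We ask how much of this loss is necessary. Over countable domains, we show that the optimal worst-case factor for boosting confidence is exactly $(2-2\delta)/(2-3\delta)$ whenever $1/\delta$ is an even integer. It equals 2 for $\delta\ge 1/2$ and is below $1.55$ for every $\delta<1/2$. We deduce that the optimal slack of their dimension lies between $9/7$ and $4/3$. Over countable domains every slack factor above 1 is achieved by some dimension, but no dimension achieves slack 1, even for countable classes over $\mathbb N$.

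**Keywords:** distribution learning, confidence boosting, hypothesis aggregation, scale sensitive dimensions.

## 1. Introduction

We study the role of the confidence parameter in learning distributions with respect to total variation distance. In binary classification this parameter is almost an afterthought. One repeats a learner several times and keeps the run that does best on a validation set, losing an arbitrarily small amount of accuracy. Total variation error cannot be estimated from a validation set of domain-independent size. One uses hypothesis selection instead, and loses a factor of 2.

This loss enters the question of which learning problems have a characterizing dimension. Lechner and Ben-David (2026) showed that distribution learning has no scale sensitive dimension, using an uncountable class of mutually singular distributions. For countable classes over countable domains they gave a dimension with any slack factor $c>4$. One factor of 2 comes from a compactness argument and the other from boosting the confidence. They also pointed to a range of accuracies, near the threshold of learnability, where their analysis says nothing about sample complexity.

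The first factor of 2 turns out to be removable. Our main result concerns the second. Let $\kappa(\delta)$ be the worst-case factor by which the error must grow, over countable domains, when failure probability $\delta$ is reduced to an arbitrarily small one. We prove upper and lower bounds that give the following values.

| $\delta$ | $\ge 1/2$ | $<1/2$ | $1/3$ | $1/2,\ 1/4,\ 1/6,\dots$ | $\to 0$ |
|---|---|---|---|---|---|
| $\kappa(\delta)$ | $2$ | $<1.55$ | in $[\frac97,\frac43]$ | $\frac{2-2\delta}{2-3\delta}$ | $1+\frac\delta2+O(\delta^2)$ |

The lower bounds take a strong form. For $\delta=1/J$ and small $\varepsilon$, a *single* sample suffices for error $\varepsilon$ with failure probability $\delta$. Yet no number of samples gives *any* smaller failure probability unless the error grows by the factor in the lower bound. We do not determine $\kappa(\delta)$ exactly for the remaining $\delta<1/2$, including $\delta=1/3$.

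### 1.1. Related Work

The closest work is Lechner and Ben-David (2026). Their Lemma 17 gives $\kappa(\delta)\le2$, their Theorem 20 gives compactness up to a factor of 2, and their Theorem 16 gives the dimension mentioned above. Our argument against slack 1 adapts the diagonalization over finite evidence sets of Lechner and Ben-David (2024), with confidence in the role that accuracy plays there. Asilis et al. (2024) proved exact compactness for transductive learning. For real-valued function classes, the optimal scale of the fat-shattering characterization was determined by Long (2001) and Aiyer et al. (2026).

In improper hypothesis selection the optimal approximation factor is 2. The lower bound is due to Chan et al. (2014) and the upper bound to Bousquet et al. (2019, 2021). Aamand et al. (2026) showed that the optimal factor for mixtures of $n$ hypotheses is $3-2/n$, and stressed that standard confidence amplification degrades approximation factors. These results compete with the best hypothesis on a list. We exploit the fact that *most* of the list is good. Median-type rules use the same fact without fresh samples (Nemirovski and Yudin, 1983; Minsker, 2015; Hsu and Sabato, 2016), but their guarantees for general normed spaces lose a factor of 2 or more.

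Our construction uses the paired perturbations of Paninski (2008). As in Bousquet et al. (2019) and Aamand et al. (2026), rare large deviations hide a systematic small one. Our upper bound uses the classical representation of $L_1$ distance as squared $L_2$ distance between subgraphs, and a multiplicative weights argument like that of Hardt and Rothblum (2010).

### 1.2. Outline of our results

Section 3 states the bounds on $\kappa$ (Theorem 4) and their consequences for dimensions over countable domains (Theorem 5). It derives the negative parts from one construction (Theorem 6).

Section 4 proves the positive parts. The main tool is an aggregation rule, valid on any measurable space, whose approximation factor is below 2 when most hypotheses are good (Theorem 8). We also show that, over countable domains, the unexplained range of accuracies shrinks to a single point, where the dependence on $\delta$ can be arbitrarily bad (Theorem 12).

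Section 5 gives the construction in full.

## 2. Setup

Domains $\mathcal X$ are countable, except in Theorem 8 and its proof. A learner maps finite samples to distributions over $\mathcal X$, and its outputs need not belong to the class. We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The first two definitions are those of Lechner and Ben-David (2026).

**Definition 1 (sample complexity, weak learnability)** *For a class $\mathcal C$, let $m_{\mathcal C}(\varepsilon,\delta)$ be the least $m\ge1$ for which some learner $\mathcal A$ satisfies*
$$\mathbb P_{S\sim p^m}[d_{\rm TV}(\mathcal A(S),p)>\varepsilon]\le\delta\quad\text{for all }p\in\mathcal C,$$
*and let it be $\infty$ if there is none. The class is* $\varepsilon$-weakly learnable *if $m_{\mathcal C}(\varepsilon,\delta)<\infty$ for all $\delta\in(0,1)$.*

**Definition 2 (scale sensitive dimension)** *A family of properties $\beta_{d,\varepsilon}$ of classes, indexed by $d\in\mathbb N$ and $\varepsilon\in(0,1)$, is a* dimension with slack $c$ *if the following hold for every $\varepsilon$ and every class $\mathcal C$ of the task.*

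1. *If $\mathcal C$ has $\beta_{d,\varepsilon}$ for all $d$, it is not $\varepsilon$-weakly learnable.*
2. *Otherwise, it is $c\varepsilon$-weakly learnable.*
3. *If $\mathcal C$ has $\beta_{d,\varepsilon}$, then it contains a finite* evidence set, *all of whose superclasses have $\beta_{d,\varepsilon}$.*

**Definition 3 (price of confidence)** *For $\delta\in(0,1)$, let $\kappa(\delta)$ be the infimum of all $c\ge 1$ such that, for every class $\mathcal C$ over a countable domain and every $\varepsilon\in(0,1)$,*
$$m_{\mathcal C}(\varepsilon,\delta)<\infty\ \Longrightarrow\ \mathcal C\text{ is }c\varepsilon\text{-weakly learnable}.$$

## 3. Every scale sensitive dimension needs slack

For $\delta\in(0,1)$ and integers $J\ge2$, put
$$\tau(\delta)=\begin{cases}\min\{\frac{\delta}{1-\delta},\frac1{\sqrt2}\}&\delta<\frac12,\\ 1&\delta\ge\frac12,\end{cases}\qquad\qquad \tau_J=\begin{cases}\frac1{J-1}&J\text{ even},\\ \frac{J+1}{J^2}&J\text{ odd}.\end{cases}$$

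**Theorem 4**

1. *For every $\delta\in(0,1)$, we have $\kappa(\delta)\le 2/(2-\tau(\delta))$.*
2. *Let $J\ge2$ and $1\le c<2/(2-\tau_J)$. For every sufficiently small $\varepsilon>0$ there is a countable class $\mathcal C$ over $\mathbb N$ with*
$$m_{\mathcal C}(\varepsilon,1/J)=1\qquad\text{and}\qquad m_{\mathcal C}(c\varepsilon,\delta')=\infty\ \text{ for all }\delta'<1/J.$$
*In particular, $\kappa(1/J)\ge2/(2-\tau_J)$.*

For even $J$ we have $\tau(1/J)=\tau_J$, so the bounds coincide. The table in the introduction follows because $\kappa$ is nondecreasing.

Let $W^\delta$ be the family in which $\beta_{d,\varepsilon}$ says that some finite $\mathcal F\subseteq\mathcal C$ has $m_{\mathcal F}(\varepsilon,\delta)\ge d$. The dimension of Lechner and Ben-David is $W^{1/3}$.

**Theorem 5** *Consider distribution learning over countable domains, either for all classes or for countable classes only.*

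1. *The family $W^\delta$ is a dimension with slack $c$ for every $c>\kappa(\delta)$, and for no $c\in[1,\kappa(\delta))$. Hence a dimension with slack $c$ exists for every $c>1$.*
2. *There is no dimension with slack 1. Moreover, no single family is a dimension with slack $c$ for all $c>1$.*

Part 2 concerns the endpoint only. By part 1, the infimum of the accuracies at which a class is weakly learnable is determined by its finite subclasses.

### 3.1. Classes whose confidence cannot be improved

Both negative results come from the following theorem.

**Theorem 6** *For each $J\ge2$ there is a positive continuous function $\gamma_J$ on $(0,1)$, with $\gamma_J(a)\to\tau_J/2$ as $a\to0$, that has the following property. Whenever $a\in(0,1)$ and $\varepsilon>(1-\gamma_J(a))a/2$, there are finite classes $\mathcal C_1,\mathcal C_2,\dots$, each supported on a finite subset of $\mathbb N$, such that*

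1. *$m_{\mathcal C_N}(\varepsilon,1/J)=1$ for every $N$;*
2. *$m_{\mathcal C_N}(\varepsilon',\delta')\to\infty$ as $N\to\infty$, for all $\varepsilon'<a/2$ and $\delta'<1/J$.*

**Proof sketch** We fix $J$ hypotheses $q_1,\dots,q_J$. The target is a random perturbation of the uniform distribution, governed by a hidden index $G\in[J]$. It is close to every $q_i$ except $q_G$, so a random guess fails with probability at most $1/J$. A sample without collisions carries no information about $G$, and every fixed output has error at least about $a/2$ for some value of $G$. The full proof is in Section 5.

**Proof of Theorem 4, part 2** Choose $c'$ with $c<c'<1/(1-\tau_J/2)$ and set $a=2c'\varepsilon$. For small $\varepsilon$ we have $a<1$ and $(1-\gamma_J(a))c'<1$, so Theorem 6 applies. Place the classes $\mathcal C_N$ on disjoint subsets of $\mathbb N$ and let $\mathcal C$ be their union. One sample point reveals $N$, so $m_{\mathcal C}(\varepsilon,1/J)=1$. Since $c\varepsilon<a/2$, for $\delta'<1/J$ we get $m_{\mathcal C}(c\varepsilon,\delta')\ge\sup_Nm_{\mathcal C_N}(c\varepsilon,\delta')=\infty$. ■

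### 3.2. There is no dimension with slack 1

**Lemma 7** *For every $\varepsilon\in(0,1/2)$ there are countable classes $\mathcal D_2,\mathcal D_3,\dots$ over $\mathbb N$ and numbers $c_J>1$ such that*

1. *for each $J$, $m_{\mathcal F}(c_J\varepsilon,\frac1{J+1})$ is unbounded over finite $\mathcal F\subseteq\mathcal D_J$;*
2. *for any choice of finite $\mathcal F_J\subseteq\mathcal D_J$, the class $\bigcup_J\mathcal F_J$ is $\varepsilon$-weakly learnable.*

**Proof** Since $\gamma_J$ is continuous and positive at $2\varepsilon$, some $a_J\in(2\varepsilon,1)$ satisfies $(1-\gamma_J(a_J))a_J/2<\varepsilon$. Let $\mathcal C_{J,N}$ be the classes given by Theorem 6, all placed on disjoint subsets of $\mathbb N$. Then $\mathcal D_J=\bigcup_N\mathcal C_{J,N}$ satisfies (1) for any $c_J\in(1,a_J/(2\varepsilon))$.

For (2), fix $\delta$. The first sample point reveals $J$ and $N$. If $J\ge1/\delta$, use the one-sample learner of $\mathcal C_{J,N}$. Otherwise the target lies in the finite class $\bigcup_{J<1/\delta}\mathcal F_J$, whose members can be identified with probability $1-\delta$ from a bounded number of samples. ■

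**Proof of Theorem 5, part 2** A dimension with slack 1 also has slack $c$ for all $c>1$, so it suffices to refute the latter. Take $\varepsilon=1/4$ in Lemma 7. The class $\mathcal D_J$ is not $c_J\varepsilon$-weakly learnable, so it has every property $\beta_{d,\varepsilon}$. For each $d$, choose an evidence set for $\beta_{d,\varepsilon}$ inside $\mathcal D_{d+2}$. The union of these sets is a countable class that has every $\beta_{d,\varepsilon}$. By Lemma 7 it is $\varepsilon$-weakly learnable, contradicting condition 1 of Definition 2. ■

## 4. Upper bounds via aggregation and compactness

### 4.1. $\delta$-boosting

We replace hypothesis selection by a rule that benefits from having many good hypotheses.

**Theorem 8** *Let $q_1,\dots,q_n$ be distributions on any measurable space, let $1\le k<n$, and let $\eta,\delta'\in(0,1/2)$. Suppose that either $\tau=1$, or $2k<n$ and $\tau\in\{\frac{k}{n-k},\frac1{\sqrt2}\}$. There is a rule that takes $\mathrm{poly}(n,1/\eta,\log(1/\delta'))$ samples from an arbitrary distribution $p$ and, with probability at least $1-\delta'$, outputs $\hat q$ with*
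$$d_{\rm TV}(p,\hat q)\le\frac{2}{2-\tau}\,R+\eta .$$
*Here $R$ is the $(n-k)$-th smallest of the distances $d_{\rm TV}(p,q_i)$. When $2k<n$ and $\tau=\frac k{n-k}$, one may instead take $R$ to be the mean of the $n-k$ smallest distances.*

The case $\tau=1$ follows from Bousquet et al. (2019). We include it because the proof covers it at no cost.

**Proof of Theorem 4, part 1** Let $m_{\mathcal C}(\varepsilon,\delta)<\infty$ and $c>2/(2-\tau(\delta))$. The function $\tau$ is nondecreasing and right-continuous, so some $\delta_1\in(\delta,1)$ has $c_1:=2/(2-\tau(\delta_1))<c$.

Run the learner on $n\ge1/\delta_1$ independent samples and put $k=\lfloor\delta_1n\rfloor$. By Hoeffding's inequality, at least $n-k$ outputs are within $\varepsilon$ of the target, except with probability $e^{-2n(\delta_1-\delta)^2}$. Apply Theorem 8 on fresh samples, with $\tau=\tau(k/n)$ and $\eta\le(c-c_1)\varepsilon$. The error is at most $c\varepsilon$, and both failure probabilities can be made arbitrarily small. ■

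### 4.2. Proof of Theorem 8

Write $\|\cdot\|$ for the $L_1$ norm of a signed measure, so that $d_{\rm TV}(p,q)=\frac12\|p-q\|$. Put $\zeta=\eta/4$ and $\mu=\frac1n\sum_iq_i$. Round each density $dq_i/d\mu\in[0,n]$ down to a multiple of $\zeta$ and call the result $f_i$. Then $\|q_i-f_i\mu\|\le\zeta$. The values of $(f_1,\dots,f_n)$ split $\mathcal X$ into at most $M=(n/\zeta+1)^n$ *cells*. After changing the $f_i$ on a $\mu$-null set, every cell has positive $\mu$-measure.

Write $p=f\mu+p^\perp$ with $p^\perp$ singular to $\mu$, and let $\sigma=\|p^\perp\|$. On $\mathcal X\times[0,\infty)$, equipped with the product of $\mu$ and Lebesgue measure, define
$$\varphi_i(x,s)=1[s<f_i(x)],\qquad y(x,s)=1[s<f(x)].$$
Then $\|p-f_i\mu\|=\sigma+\int(y+\varphi_i-2y\varphi_i)$. Let $v=\sum_iw_i\varphi_i$, where the $w_i$ sum to 1 and may be negative. Since $y^2=y$,
$$\sum_iw_i\|p-f_i\mu\|=\sigma+\int(y-v)^2+\int v(1-v).\tag{1}$$

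The first lemma chooses coefficients that make the last term nonnegative, whichever set $B$ of $k$ hypotheses is bad. The second finds a distribution whose error is bounded by the remaining terms.

**Lemma 9** *There are probability vectors $\pi$ and $\rho^B$ on $[n]$, for $B\subseteq[n]$ with $|B|=k$, such that $\rho^B$ vanishes on $B$ and*
$$v_B=\sum_i\Big(\pi_i+\frac{\rho_i^B-\pi_i}{\tau}\Big)\varphi_i\qquad\text{satisfies}\qquad\int v_B(1-v_B)\ge0\quad\text{for all }B.$$
*If $2k<n$ and $\tau=k/(n-k)$, then $\rho^B$ can be taken uniform on $[n]\setminus B$.*

**Proof** Each integral is continuous and concave in $(\pi,(\rho^B)_B)$, which ranges over a compact convex set. (For the last assertion, keep the $\rho^B$ fixed.) By the minimax theorem, it suffices to consider a random $B$ of arbitrary law and to find vectors with $\mathbb E\int v_B(1-v_B)\ge0$. We do this pointwise. At a point where $I=\{i:\varphi_i=1\}$, the value of $v_B$ is
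$$v=\pi(I)+\big(\rho^B(I)-\pi(I)\big)/\tau .$$
We choose the vectors so that $\mathbb E[v(1-v)]\ge0$ for all $I\subseteq[n]$ at once.

*Case $\tau=1$.* For any admissible choice, $v=\rho^B(I)\in[0,1]$.

*Case $\tau=1/\sqrt2$.* Let $B'$ be an independent copy of $B$, and let $i^*$ be the least index outside $B\cup B'$. It exists because $2k<n$. Let $\pi$ be the law of $i^*$, and let $\rho^B$ be its law when $B$ is held fixed.

Put $Z=1[i^*\in I]$ and $u=\pi(I)$. The variables $\mathbb E[Z\mid B]-u$ and $\mathbb E[Z\mid B']-u$ are identically distributed, and they are projections of $Z-u$ onto orthogonal subspaces. Hence $2\operatorname{Var}(\rho^B(I))\le\operatorname{Var}Z=u(1-u)$. Since $\mathbb Ev=u$,
$$\mathbb E[v(1-v)]=u(1-u)-2\operatorname{Var}(\rho^B(I))\ge0 .$$

*Case $\tau=k/(n-k)$, with $\rho^B$ uniform.* Since $\sum_i\mathbb P[i\in B]=k$ and $2k<n$, there are numbers $e_i$ with
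$$\min\{1,2\,\mathbb P[i\in B]\}\le e_i\le1,\qquad\sum_ie_i=2k.$$
Set $\pi_i=(1-e_i)/(n-2k)$. Substitution gives $v=\theta-\xi$, where $\theta=\frac1k\sum_{i\in I}e_i$ and $\xi=|I\cap B|/k\in[0,1]$.

Let $\ell$ be a median of $\xi$. Enlarging the probability space if needed, take an event $E$ of probability $1/2$ with $\xi\ge\ell$ on $E$ and $\xi\le\ell$ off $E$. Put $A_+=\mathbb E(\xi-\ell)_+$ and $A_-=\mathbb E(\ell-\xi)_+$. Then
$$2A_+\le1-\ell,\qquad 2A_-\le\ell,\qquad \mathbb E\xi=\ell+A_+-A_-.$$
Both $\mathbb P[i\in B\mid E]$ and $\mathbb P[i\in B\mid E^c]$ are at most $e_i$. Summing the first over $i\in I$ and the second over $i\notin I$ gives
$$\theta\ge\mathbb E[\xi\mid E]=\ell+2A_+,\qquad 2-\theta\ge\mathbb E[1-\xi\mid E^c]=1-\ell+2A_-.$$
Thus $\mathbb Ev\in[A,1-A]$, where $A=A_++A_-$. Also,
$$\operatorname{Var}v=\mathbb E(\xi-\ell)^2-(A_+-A_-)^2\le(1-\ell)A_++\ell A_--(A_+-A_-)^2 .$$
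Combining these bounds,
$$\mathbb E[v(1-v)]\ge A(1-A)-\operatorname{Var}v\ge A_+(\ell-2A_-)+A_-(1-\ell-2A_+)\ge0.\qquad■$$

**Lemma 10** *From $\mathrm{poly}(n,1/\zeta,\log(1/\delta'))$ samples of $p$ one can find a distribution $o$ such that, with probability at least $1-\delta'$,*
$$d_{\rm TV}(p,o)\le\sigma+\int(y-v_B)^2+3\zeta\qquad\text{for all }B.$$

**Proof** Consider a distribution $o=g\mu$, with $g$ positive and constant on cells. Fix $B$ and $x$, write $g=g(x)$, and for $t\ge0$ let
$$F(t)=\int_0^\infty\big(1[s<t]-v_B(x,s)\big)^2\,ds .$$
For $0\le t'<g<t$, the triangle inequality in $L_2$ and the Cauchy–Schwarz inequality give
$$t-t'\le\Big(\sqrt{F(t)}+\sqrt{F(t')}\Big)^2\le(t-t')\Big(\frac{F(t)}{t-g}+\frac{F(t')}{g-t'}\Big).$$
Define $\lambda=\lambda_{B,o}(x)=\min\{1,\inf_{t>g}F(t)/(t-g)\}$. Then $F(t)\ge\lambda(t-g)$ for $t>g$, and the last display gives $F(t')\ge(1-\lambda)(g-t')$ for $t'<g$. Together,
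$$F(t)\ge(g-t)_++\lambda(t-g)\qquad\text{for all }t\ge0 .$$

Now take $t=f(x)$ and integrate with respect to $\mu$. Since $\int(g-f)_+\,d\mu=d_{\rm TV}(p,o)$ and $\sigma\ge\int\lambda_{B,o}\,dp^\perp$, we obtain
$$d_{\rm TV}(p,o)\le\sigma+\int(y-v_B)^2+\big(\mathbb E_o\lambda_{B,o}-\mathbb E_p\lambda_{B,o}\big).$$
Call the last term the *gap* of $B$. Each $\lambda_{B,o}$ takes values in $[0,1]$, is constant on cells, and does not depend on $p$. It remains to find $o$ with all gaps at most $3\zeta$.

Start with the $o$ that gives all cells equal mass. In each round, estimate all gaps to within $\zeta$ on a fresh sample. If every estimate is at most $2\zeta$, stop. Otherwise take $\lambda=\lambda_{B,o}$ with estimated gap above $2\zeta$, and replace $o$ by the distribution proportional to $e^{-\zeta\lambda}o$.

If the estimates are accurate, this update changes the relative entropy of the cell masses of $p$ with respect to those of $o$ by
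$$\zeta\,\mathbb E_p\lambda+\ln\mathbb E_oe^{-\zeta\lambda}\le\zeta(\mathbb E_p\lambda-\mathbb E_o\lambda)+\zeta^2/2\le-\zeta^2/2 .$$
The relative entropy is nonnegative and is initially at most $\ln M$. So the procedure stops within $L=1+\lfloor2\zeta^{-2}\ln M\rfloor$ rounds, and we cut it off there in any case. By Hoeffding's inequality, $O(\zeta^{-2}\log(2^nL/\delta'))$ samples per round make all estimates accurate with probability at least $1-\delta'$. ■

**Proof of Theorem 8** Output the mixture
$$\hat q=\frac{(1-\tau)\sum_i\pi_iq_i+\frac\tau2\,o}{1-\frac\tau2}.$$
It depends on the sample only through the cells of its points, so the rule is measurable.

Write $d_i=d_{\rm TV}(p,q_i)$, and let $B$ index the $k$ largest $d_i$. By (1) and the two lemmas, with probability at least $1-\delta'$,
$$\sum_i\Big(\pi_i+\frac{\rho_i^B-\pi_i}\tau\Big)\|p-f_i\mu\|\ge d_{\rm TV}(p,o)-3\zeta .$$
Multiply by $\tau/2$ and use $|\frac12\|p-f_i\mu\|-d_i|\le\zeta/2$. This gives
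$$(1-\tau)\sum_i\pi_id_i+\frac\tau2\,d_{\rm TV}(p,o)\le\sum_i\rho_i^Bd_i+2\zeta\le R+2\zeta .$$
By convexity, the left side is at least $(1-\tau/2)\,d_{\rm TV}(p,\hat q)$. Dividing by $1-\tau/2\ge1/2$ finishes the proof. ■

### 4.3. Exact compactness

A standard compactness argument removes the other factor of 2, once intermediate outputs are allowed to lose mass.

**Lemma 11** *For every class $\mathcal C$ over a countable domain, $m_{\mathcal C}(\varepsilon,\delta)=\sup_{\mathcal F}m_{\mathcal F}(\varepsilon,\delta)$, where $\mathcal F$ ranges over the finite subclasses of $\mathcal C$.*

**Proof** The inequality $\ge$ is immediate. Suppose the supremum is $m<\infty$. The set $K$ of nonnegative vectors on $\mathcal X$ of total mass at most 1 is compact under pointwise convergence. The loss
$$\ell_p(q)=\sum_x(p(x)-q(x))_+$$
is continuous on $K$, and it equals $d_{\rm TV}(p,q)$ when $q$ has mass 1.

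For each $p$, the maps $\mathcal A:\mathcal X^m\to K$ with $\mathbb P_{S\sim p^m}[\ell_p(\mathcal A(S))>\varepsilon]\le\delta$ form a closed subset of $K^{\mathcal X^m}$, because this probability is lower semicontinuous in $\mathcal A$. Any finitely many of these sets, for $p\in\mathcal C$, intersect. By Tychonoff's theorem they all do. Take a common element and add mass to each of its outputs to make it a distribution. No loss $\ell_p$ increases. ■

**Proof of Theorem 5, part 1** The family $W^\delta$ has finite evidence sets by definition. By Lemma 11, a class has all the properties $\beta_{d,\varepsilon}$ exactly when $m_{\mathcal C}(\varepsilon,\delta)=\infty$. So condition 1 of Definition 2 holds, and condition 2 is the implication in Definition 3. If that implication fails for some class, then by Lemma 11 it also fails for a countable subclass. Finally, $\kappa(\delta)\to1$ as $\delta\to0$. ■

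### 4.4. Implications for quantitative dimensions

In their Section 4.4, Lechner and Ben-David (2026) consider bounds of the form $m_{\mathcal C}(\varepsilon,\delta)\le d_\varepsilon(\mathcal C)\,g(\varepsilon,\delta)$ for $\varepsilon$-weakly learnable classes. Let $\varepsilon_0$ be the infimum of the accuracies at which $\mathcal C$ is weakly learnable. Their argument leaves an interval $[\varepsilon_0,c\varepsilon_0)$ uncovered. Plain averaging covers all of it except $\varepsilon_0$, and our construction shows that this point cannot be covered.

**Theorem 12**

1. *If $\mathcal C$ is a class over a countable domain and $\varepsilon\in(\varepsilon_0,1)$, then $m_{\mathcal C}(\varepsilon,\delta)=O_{\mathcal C,\varepsilon}(\log(2/\delta))$.*
2. *For every $\varepsilon\in(0,1/2)$ and every $g:(0,1)\to(0,\infty)$, there is a countable $\varepsilon$-weakly learnable class $\mathcal C$ over $\mathbb N$ with $\sup_\delta m_{\mathcal C}(\varepsilon,\delta)/g(\delta)=\infty$.*

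**Proof** For (1), put $\eta=(\varepsilon-\varepsilon_0)/3$. A learner with accuracy $\varepsilon_0+\eta$ and failure probability $\eta$ has expected error at most $\varepsilon-\eta$. By convexity and Hoeffding's inequality, the average of $n$ independent outputs has error at most $\varepsilon$, except with probability $e^{-2n\eta^2}$.

For (2), use Lemma 7 to choose finite $\mathcal F_J\subseteq\mathcal D_J$ with $m_{\mathcal F_J}(\varepsilon,\frac1{J+1})\ge J\,g(\frac1{J+1})$, and take their union. ■

## 5. Confidence cannot be boosted for free

We now construct the classes of Theorem 6. Fix $J\ge2$ and $a\in(0,1)$, and set
$$r=\lfloor J/2\rfloor,\qquad\alpha=\frac{J/2-r/(1+a)}{J-r}\in\Big(0,\frac12\Big),\qquad b=\frac{a\alpha}{1-\alpha}\in(0,a),$$
$$\gamma_J(a)=\frac{r(1-a)}{J(J-1)(1-\alpha)(1+a)} .$$
The function $\gamma_J$ is positive and continuous. As $a\to0$ we have $1-\alpha\to\frac{J}{2(J-r)}$, and so
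$$\gamma_J(a)\to\frac{2r(J-r)}{J^2(J-1)}=\frac{\tau_J}2 .$$

**The domain.** A *site* is a pair $\omega=(T,j)$, where $T\subseteq[J]$, $|T|=r$ and $j\in[JN]$. Let $\Omega$ be the set of sites. The domain is $\Omega\times\{\pm1\}$, identified with a subset of $\mathbb N$. For $h:\Omega\to[-1,1]$, define
$$p_h(\omega,s)=\frac{1+s\,h(\omega)}{2|\Omega|}.$$
Under every $p_h$ the site is uniform, and $d_{\rm TV}(p_h,p_{h'})=\frac12\operatorname{avg}_\omega|h(\omega)-h'(\omega)|$.

**The class.** For $i\in[J]$, let $h_i(T,j)=-b$ if $i\in T$, and $h_i(T,j)=a$ otherwise. Put $q_i=p_{h_i}$ and
$$\mathcal C_N=\big\{p_h:\ h\in\{-1,-b,a\}^\Omega,\ \ d_{\rm TV}(p_h,q_i)\le\varepsilon\text{ for at least }J-1\text{ indices }i\big\}.$$

**The prior.** Let $\nu_1$ be the mean-zero law on $\{-1,a\}$, and let $\nu_0$ be the mean-zero law on $\{-b,a\}$. They give the point $a$ mass $1/(1+a)$ and $\alpha$, respectively. Draw $G$ uniformly from $[J]$. Given $G$, draw the values $H(T,j)$ independently, from $\nu_1$ if $G\in T$ and from $\nu_0$ otherwise. The random target is $p_H$.

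### 5.1. Proof of Theorem 6

**Proof** For (1), on seeing a point with site $(T,j)$, output the $q_i$ with $i\equiv j\pmod J$. This index is uniform, so the learner fails with probability at most $1/J$.

We prove (2) in three steps. All $o(1)$ terms refer to $N\to\infty$ and are uniform over learners.

*Step 1: no value is good on average over $G$.* For $e\in\{0,1\}$, let $\psi_e(z)=\int|t-z|\,d\nu_e(t)$. By the choice of $\alpha$, the mixture $\frac rJ\nu_1+\frac{J-r}J\nu_0$ has mass exactly $1/2$ at $a$. Its remaining mass lies at or below $-b$. Every point of $[-b,a]$ is therefore a median, and minimizes the mean absolute deviation. The mixture has mean zero, so its mean absolute deviation from $a$ equals $a$. Hence
$$r\,\psi_1(z)+(J-r)\,\psi_0(z)\ge Ja\quad\text{for all real }z,\text{ with equality on }[-b,a].\tag{2}$$

*Step 2: the target usually belongs to the class.* Let
$$D_{g,i}=\operatorname{avg}_\omega\mathbb E\big[\,|H(\omega)-h_i(\omega)|\ \big|\ G=g\big].$$
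By the equality case of (2), $\sum_gD_{g,i}=Ja$. Direct calculation gives
$$\psi_0(a)=a,\qquad\psi_1(-b)=a+(a+b)\frac{1-a}{1+a},\qquad a+b=\frac a{1-\alpha}.$$
Consequently,
$$D_{i,i}=\frac rJ\psi_1(-b)+\frac{J-r}J\psi_0(a)=a+(J-1)\,a\,\gamma_J(a).$$
By symmetry, the numbers $D_{g,i}$ with $g\ne i$ are all equal. Each is therefore $a(1-\gamma_J(a))$, which is less than $2\varepsilon$. Given $G$, the distance $d_{\rm TV}(p_H,q_i)$ is an average of $|\Omega|$ bounded independent terms and has mean $D_{G,i}/2$. By Chebyshev's inequality, $p_H\in\mathcal C_N$ with probability $1-o(1)$.

*Step 3: a bounded sample does not help.* Fix $m$ and a learner $\mathcal A$, and draw $S\sim p_H^m$. With probability $1-o(1)$ the $m$ sampled sites are distinct. Condition on this event. Since $\nu_0$ and $\nu_1$ have mean zero, the observed signs are independent fair coins whatever the value of $G$. Thus $G$ is uniform given $S$. Given $(G,S)$, the values of $H$ at unsampled sites retain their prior law given $G$.

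Fix such an $S$ and put $q=\mathcal A(S)$. Let $z(\omega)$ be $|\Omega|\,(q(\omega,1)-q(\omega,-1))$, truncated to $[-1,1]$. By the triangle inequality,
$$d_{\rm TV}(p_H,q)\ge\tfrac12\operatorname{avg}_\omega|H(\omega)-z(\omega)| .$$
Treat $z$ as fixed and average (2) over the sites. This yields an index $g(S)$ such that, under the prior with $G=g(S)$, the right side has mean at least $a/2$.

The sampled sites contribute at most $m/|\Omega|$ to the right side. Apply Chebyshev's inequality to the other sites. Given $S$ and $G=g(S)$, we find that $d_{\rm TV}(p_H,q)>\varepsilon'$ with probability $1-o(1)$. Therefore
$$\mathbb P\big[d_{\rm TV}(p_H,\mathcal A(S))>\varepsilon'\big]\ge\frac1J-o(1)\qquad\text{for every }\varepsilon'<a/2.\tag{3}$$

By Step 2, for all large $N$, every learner that uses $m$ samples fails with probability above $\delta'$ on some member of $\mathcal C_N$. Since $m$ was arbitrary, $m_{\mathcal C_N}(\varepsilon',\delta')\to\infty$. ■

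Inequality (3) is an average over a prior, so it also holds for randomized learners.

**Remark 13** The mean version of Theorem 8 has the optimal constant for all $1\le k<n/2$. Take $J=2$, so that $1-\gamma_2(a)=(1+a)/2$. Form a list of $k$ copies of $q_1$, $k$ copies of $q_2$ and $n-2k$ copies of the uniform distribution. By (2) at $z=0$ and Chebyshev's inequality, the uniform distribution is at distance $a/2+o(1)$ from $p_H$, with probability $1-o(1)$. By Step 2, with probability $1-o(1)$ the mean of the $n-k$ smallest distances is then at most
$$\frac{k(1+a)/2+n-2k}{n-k}\cdot\frac a2+o(1).$$
Compare this with (3) and let $a\to0$. No rule whose sample size depends only on $n$, $\eta$ and $\delta'$ can have a constant below $\frac{2n-2k}{2n-3k}$, which equals $\frac2{2-\tau}$ for $\tau=\frac k{n-k}$.
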